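# A Second-Moment Proof of the Domain Reduction Theorem for Simultaneous Convexification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Tawarmalani identifies points that can be deleted from the domain of a collection of functions without changing their simultaneous convex hull. It applies to closed, possibly unbounded, sets defined by lower and upper bounding functions on a compact domain, under affine boundedness assumptions. We give a short proof of the full theorem. Among all ways of writing a point of the hull as a convex combination, we choose one with the largest second moment in the domain variables. This combination contains no deleted point, because splitting such a point would increase the second moment. The proof relies only on the theorems of Carathéodory and Bolzano–Weierstrass. It also extends to inclusion certificates that do not have finite support.

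## 1 Introduction

Relaxations of nonconvex programs are often stronger when functions that share variables are convexified together; see [5] for an application to gas networks. The joint convex hull is easier to describe when it is generated by a small part of the domain. For a single function, such reductions were studied by Rikun [7] and by Tawarmalani and Sahinidis [11].

The main theorem of Tawarmalani [10], Theorem 2.1 of that paper, gives a reduction for collections of functions. It considers a set $X$ of domain points, each of which is an average of other feasible points whose averaged function bounds are at least as permissive. The theorem shows that all of $X$ can be deleted at once. It underlies the results of [10] on composite functions and on common inclusion certificates; see [12] for recent related work.

The difficulty is that the points used to delete one element of $X$ may themselves belong to $X$, so that repeated substitution need not make progress. For multilinear functions over axis-aligned regions, Zhu, He, and Tawarmalani [13] obtain the required convex combinations from a Markov chain. For the general theorem, the only earlier proof we know is the one in [10]. It computes a horizon cone, proves closedness using Theorem 3.6 and Corollary 3.46 of [9], and finds an extreme point using Corollary 18.5.3 of [8]. It then resolves the difficulty with Klee's theorem, by which a closed convex set without lines is generated by its extreme points and extreme directions ([4]; Theorem 18.5 of [8]). The shorter argument given in [10] for compact sets also rests on this representation theorem.

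Our proof replaces the representation theorem with the identity

$$\sum_j \lambda_j\|v^j\|^2=\|x^0\|^2+\sum_j\lambda_j\|v^j-x^0\|^2, \tag{1}$$

which holds whenever $x^0=\sum_j\lambda_jv^j$ and $\sum_j\lambda_j=1$. It uses no horizon cones, faces, separation theorems, or induction on dimension, and it does not need the existence of an extreme point.

The ingredients have precedents. Maximizing the integral of a strictly convex function over representing measures is the classical idea behind the proofs of Choquet's theorem by Hervé [3] and Bonsall [1]; see [6]. Our closedness step proves a special case of Corollary 3.46 of [9] by the usual subsequence argument. The lifting of a certificate from the domain to the set is taken from [10]. Our contribution is to combine these through a quadratic in the domain variables alone. This quadratic stays bounded on the unbounded set, so one elementary argument yields both closedness of the hull and a maximizing combination with finitely many terms.

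In Section 2, we state and prove the theorem. In Section 3, we extend the proof to more general inclusion certificates.

## 2 Simultaneous Convex Extensions via Second Moments

### 2.1 Setting and Main Result

We write $\operatorname{conv}$, $\operatorname{cl}$, and $\operatorname{extr}$ for the convex hull, the closure, and the set of extreme points, and $\|\cdot\|$ for the Euclidean norm. We use Carathéodory's theorem in the following form: if $A\subseteq\mathbb R^d$, then each point of $\operatorname{conv}(A)$ is a convex combination of $d+1$ points of $A$, not necessarily distinct ([2]; Theorem 17.1 of [8]).

Let $P\subseteq\mathbb R^n$ and let $I$ be a finite set. Let $H=(h_i)_{i\in I}$ and $F=(f_i)_{i\in I}$ be vectors of functions from $P$ to $[-\infty,\infty]$. For $Q\subseteq P$, define

$$S^Q=\{(x,z)\in Q\times\mathbb R^{|I|}\mid H(x)\le z\le F(x)\}.$$

We work under the standing assumptions of [10]:

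- **(A1)** $P$ is compact, and $S^P$ is non-empty and closed.
- **(A2)** Each $h_i$ is identically $-\infty$ or has an affine minorant on $P$. Each $f_i$ is identically $+\infty$ or has an affine majorant on $P$.
- **(A3)** There is no $i$ with both $h_i\equiv-\infty$ and $f_i\equiv+\infty$.

**Theorem 2.1** (Tawarmalani [10]). *Assume (A1)–(A3) and let $X\subseteq P$. Suppose that for each $x^0\in X$ there are finitely many points $v^j\in P\setminus\{x^0\}$ and multipliers $\lambda_j\ge0$ such that*

1. *$H(v^j)\le F(v^j)$ for all $j$,*
2. *$\sum_j\lambda_j=1$ and $\sum_j\lambda_jv^j=x^0$,*
3. *$\sum_j\lambda_jH(v^j)\le H(x^0)$ and $F(x^0)\le\sum_j\lambda_jF(v^j)$,*

*where terms with $\lambda_j=0$ are omitted from the sums. Then*

$$\operatorname{cl}\operatorname{conv}(S^P)=\operatorname{conv}(S^P)=\operatorname{conv}(S^{P\setminus X}).$$

*Moreover, this set contains no line and has no extreme point $(x,z)$ with $x\in X$.*

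*Proof.* Whenever $h_i\equiv-\infty$, replace $(z_i,h_i,f_i)$ with $(-z_i,-f_i,-h_i)$. Every $h_i$ now has an affine minorant. Since $P$ is compact, all coordinates are bounded below on $S^P$, so after a translation $S^P$ lies in the non-negative orthant. These changes affect neither the hypotheses nor the conclusions. In particular, $\operatorname{conv}(S^P)$ contains no line. Define

$$\widehat S=\{(x,z,\|x\|^2)\mid (x,z)\in S^P\}.$$

**First, we show that $\operatorname{conv}(S^P)$ and $\operatorname{conv}(\widehat S)$ are closed.** Let $A\subseteq\mathbb R^d_+$ be either of the closed sets $S^P$ and $\widehat S$. A coordinate $z_i$ with $f_i\equiv+\infty$ can be increased without leaving $A$. Every other coordinate is bounded on $A$.

Let $p^\nu\in\operatorname{conv}(A)$ converge to $p$. By Carathéodory's theorem, $p^\nu$ is a convex combination $\sum_{k=0}^d\alpha_k^\nu a_k^\nu$ of points $a_k^\nu\in A$. Since $0\le\alpha_k^\nu a_k^\nu\le p^\nu$, we may pass to a subsequence along which $\alpha_k^\nu\to\alpha_k$ and $\alpha_k^\nu a_k^\nu\to b_k\ge0$ for all $k$. Let $K=\{k\mid\alpha_k>0\}$. If $k\in K$, then $b_k/\alpha_k=\lim_\nu a_k^\nu\in A$. If $k\notin K$, then $b_k$ vanishes in every coordinate that is bounded on $A$. Hence $r=\sum_{k\notin K}b_k$ satisfies $A+r\subseteq A$. Since $\sum_{k\in K}\alpha_k=1$,

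$$p=\sum_{k=0}^d b_k=\sum_{k\in K}\alpha_k\left(\frac{b_k}{\alpha_k}+r\right)\in\operatorname{conv}(A).$$

**Second, we split the points of $S^X$.** A *representation* of a point is an expression of it as a finite convex combination $\sum_k\alpha_k(x^k,z^k)$ with $\alpha_k>0$ and $(x^k,z^k)\in S^P$. Its *second moment* is $\sum_k\alpha_k\|x^k\|^2$. We claim that

$$\text{each }(x^0,z^0)\in S^X\text{ has a representation with second moment greater than }\|x^0\|^2. \tag{2}$$

Take the points $v^j$ associated with $x^0$, keeping only those with $\lambda_j>0$. Each $h_i(v^j)$ is finite, because $h_i>-\infty$ and $\sum_j\lambda_jh_i(v^j)\le z_i^0$. By Condition 1, the real intervals $[h_i(v^j),f_i(v^j)]$ are non-empty; they are half-lines if $f_i\equiv+\infty$. By Condition 3,

$$z_i^0\in\Big[\sum_j\lambda_jh_i(v^j),\ \sum_j\lambda_jf_i(v^j)\Big]=\sum_j\lambda_j\,[h_i(v^j),f_i(v^j)]\qquad\text{for all } i\in I.$$

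Choosing coordinates one at a time, we obtain vectors $w^j$ with $H(v^j)\le w^j\le F(v^j)$ and $z^0=\sum_j\lambda_jw^j$. By Condition 2, $\sum_j\lambda_j(v^j,w^j)$ is a representation of $(x^0,z^0)$. Since $v^j\ne x^0$, identity (1) gives (2).

**Finally, we maximize the second moment.** Let $p\in\operatorname{conv}(S^P)$. The second moments of the representations of $p$ form the set

$$\{t\mid(p,t)\in\operatorname{conv}(\widehat S)\}.$$

This set is non-empty and bounded, and it is closed by the first step. Hence some representation of $p$ has the largest second moment. If one of its points belonged to $S^X$, replacing that point with the representation from (2) would give a larger second moment. Therefore $p\in\operatorname{conv}(S^{P\setminus X})$. The reverse inclusion holds because $S^{P\setminus X}\subseteq S^P$.

If $p$ is an extreme point of $\operatorname{conv}(S^P)$, then its representations use no point other than $p$. Thus $p\in S^P$, and $p\notin S^X$ by (2). □

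### 2.2 Remarks and Examples

The proof spreads the mass of a convex combination as widely as possible over the domain. The $z$ variables must be left out of the quadratic. For example, on $\{0\}\times[0,\infty)$, the point $(0,1)$ has representations with an arbitrarily large average of $z^2$. Leaving them out costs nothing, because every certificate moves $x$.

**Remark 2.2.** In [10], Condition 1 is printed with the inequality reversed, although the proof and discussion there use the form above. Our proof covers the printed form too. Condition 1 is needed only when some $(x^0,z^0)$ belongs to $S^P$, and then

$$\sum_j\lambda_jH(v^j)\le z^0\le\sum_j\lambda_jF(v^j).$$

If $H(v^j)\ge F(v^j)$ for all $j$, this forces $H(v^j)=F(v^j)$ whenever $\lambda_j>0$. □

The next example shows why we maximize over all representations instead of substituting certificates repeatedly.

**Example 2.3.** Let $P=[0,1]$, $H=F=0$, and $X=(0,1)$. For $x\in(\frac13,\frac23)$, use the two points $x\pm\frac12\min\{x-\frac13,\frac23-x\}$ with equal multipliers. For every other $x\in X$, use the points $0$ and $1$. Substitution starting from $\frac12$ never leaves $(\frac13,\frac23)$, so it does not approach $P\setminus X$ even in the limit. In contrast, since $x^2<x$ on $(0,1)$, a combination with mean $\frac12$ and largest second moment puts all its mass on $\{0,1\}$. □

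The representation theorem for compact convex sets, which we did not use, follows from Theorem 2.1.

**Example 2.4.** Let $P=\prod_{k=1}^mP_k$, where each $P_k$ is non-empty, compact, and convex. Let $H=F$ be a vector of polynomials that are affine in each block $x_k$ when the other blocks are fixed. A point of $X=P\setminus\prod_k\operatorname{extr}(P_k)$ is the midpoint of two distinct points of $P$ that differ in only one block. These two points satisfy Conditions 1–3, so

$$\operatorname{conv}(S^P)=\operatorname{conv}\big(S^{\prod_k\operatorname{extr}(P_k)}\big).$$

This is Corollary 2.7 of [10]. For $m=1$ and $F=0$, it is Minkowski's theorem, $P=\operatorname{conv}(\operatorname{extr}(P))$. □

## 3 More General Inclusion Certificates

In [10], the points $v^j$ and multipliers $\lambda_j$ are viewed as a probability measure with mean $x^0$, called an inclusion certificate. Corollary 2.2 of [10] allows the certificate to depend on $z^0$, and Section 3.2 of [10] remarks that finite support is mostly inessential. Our proof uses Conditions 1–3 only through (2), so it handles both extensions together.

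**Corollary 3.1.** *Assume (A1)–(A3) and let $X\subseteq P$. Suppose that each $(x^0,z^0)\in S^X$ is the mean of an integrable random vector $(\xi,\zeta)$ that lies in $S^P$ almost surely and satisfies $\Pr(\xi\ne x^0)>0$. Then all the conclusions of Theorem 2.1 hold.*

*Proof.* Normalize $S^P$ and define $\widehat S$ as in the proof of Theorem 2.1. The mean of $(\xi,\zeta,\|\xi\|^2)$ is $(x^0,z^0,t)$, where

$$t=\|x^0\|^2+E\|\xi-x^0\|^2>\|x^0\|^2.$$

By the first step of that proof, $\operatorname{conv}(\widehat S)$ is closed. A closed convex set is an intersection of closed half-spaces (Theorem 11.5 of [8]), so it contains the mean of any integrable random vector that lies in it almost surely. Hence $(x^0,z^0,t)\in\operatorname{conv}(\widehat S)$, which gives (2). The final step applies unchanged. □

## 4 Conclusions

We proved the domain reduction theorem of [10] under its original assumptions, including unbounded sets and extended-real-valued bounding functions. A subsequence argument shows that the convex hull is closed, with or without the extra coordinate $\|x\|^2$. Each point of the hull therefore has a representation with the largest second moment, and this representation avoids every point that has a certificate. The same reasoning applies when certificates depend on the function values or have infinite support.
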